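# The Infinite Past as a Latent Common Cause in Graphical Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which process independence statements a causal graph guarantees when the process has been running forever. The usual separation criterion is unsound in this setting, even for finitely dependent binary processes, because self-edges and cycles can preserve dependence that was never created at any finite time. We give criteria for stationary processes, and for mixing ones, that are sound for dynamic Bayesian networks and graphical event models and complete for the former. We then show that the usual criterion is restored when the stationary law is unique and has finite information. We also show that the information condition cannot be dropped.

## 1 Introduction

Meek (2014) proposed learning the causal graph of a dynamic system from *process independence statements*. The statement $PI(A,C,b)$ says that the history of $A$ does not help to predict $b$ once the history of $C$ is known. His Causal Factorization Assumption is that graphical separation implies such statements. Unlike Granger causality, his framework treats self-edges as objects to be learned, so $C$ need not contain the target $b$. He also suggests restricting attention to stationary processes so that the statements can be tested.

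These two choices interact. Separation can be justified by starting the components independently at time zero, but a stationary process has no starting time. Can its infinite past act as a latent common cause, and if so, of which vertices?

**Example 1.** Let $(\xi^t)_{t\in\mathbb Z}$ be independent fair bits. With addition modulo 2, put
$$X_c^t=\xi^t+\xi^{t-1},\qquad X_a^t=X_b^t=\xi^{t-1}.$$
Then $c$ is a sequence of fresh coin flips, and $X_v^t=X_v^{t-1}+X_c^{t-1}$ for $v=a,b$. The graph is $a\leftarrow c\to b$ with self-edges at $a$ and $b$, so $c$ separates $b$ from $a$. However, the history of $c$ determines $\xi$ only up to a global flip, and the history of $a$ resolves the flip. Thus $PI(a,c,b)$ fails.

Determinism is not the cause. If each value of $a$ and $b$ is flipped independently with probability $1/4$, each of them can still recover $\xi$ from its own history and that of $c$, by the law of large numbers. The graph and the failure are unchanged, and all conditional probabilities are now bounded away from zero.

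We answer the question with three nested criteria, called 1-, 2- and 3-separation. The first is the usual one. The table gives the criterion under which $PI(A,C,b)$ holds throughout a class of stationary processes.

| Class of stationary processes | $b\notin C$ | $b\in C$ |
|---|---|---|
| all | 3 | 3 |
| regular (for example, strongly mixing) | 2 | 2 |
| finite information | 3 | 1 |
| regular, with finite information | 2 | 1 |
| unique stationary law on ancestral sets, with finite information | 1 | 1 |

For dynamic Bayesian networks every entry is necessary and sufficient, for every graph. For graphical event models we prove sufficiency. None of the results assumes positivity or finite memory.

Section 2 defines the criteria and Section 3 proves the table. Section 4 examines infinite information. There a unique stationary law no longer suffices, and for event models the condition $E[\lambda\log^+\lambda]<\infty$ on the intensities turns out to be the sharp moment condition. Section 5 discusses related work and open questions.

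## 2 Graphical Separation

Let $\mathcal G$ be a directed graph on a finite set $V$, with cycles and self-edges allowed. The *family* of $v$ is $\{v\}\cup pa(v)$. Every vertex is its own ancestor, and a set $S$ is *ancestral* if $An(S)=S$. A vertex is *cyclic* if it lies on a directed cycle, where a self-edge counts as a cycle.

A *query* is a triple $(A,C,b)$ with $A\cap C=\emptyset$. The vertex $b$ may lie in $A$, in $C$, or in neither. Put
$$W=An(A\cup C\cup pa(b)),\qquad Z=An(\{d\in W: d\text{ is cyclic}\}).$$
Distinct vertices $p,q\in W$ are joined by

- a *1-link* if $p,q\notin C$ and both belong to the family of some $w\in W$;
- a *2-link* if both are ancestors of the same cyclic vertex of $W$;
- a *3-link* if both belong to $Z$.

Links of levels 2 and 3 may have endpoints in $C$, so conditioning does not block them.

The query is *$k$-separated* if there is no sequence $p_0,\dots,p_r$, with $r\ge0$, such that $p_0\in pa(b)\setminus C$, $p_r\in A$, and consecutive vertices are joined by links of level at most $k$. This can be checked in polynomial time. The query of Example 1 is 1-separated, but $b,c,a$ is a sequence of 2-links.

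The first criterion is the moral graph form of the $\mu$-separation of Mogensen and Hansen (2020). We use it in place of Meek's $\delta^*$separation. Read literally, the latter separates $b$ from $a$ given $\emptyset$ in the graph $b\to b$, $b\to a$, where the statement can fail even with a starting time.

A *split* is a partition of $W$ into sets $U,U',C$ such that $pa(b)\subseteq U\cup C$, $A\subseteq U'$, and the family of each $w\in W$ lies in $U\cup C$ or in $U'\cup C$.

**Lemma 1.** *A $k$-separated query has a split. If $k\ge2$, the split can be chosen so that $Z$ is the disjoint union of ancestral sets $Z_1\subseteq U\cup C$ and $Z_2\subseteq U'\cup C$. If $k=3$, one of $Z_1,Z_2$ can be taken to be empty.*

*Proof.* Let $R$ be the set reachable from $pa(b)\setminus C$ by links of level at most $k$. Put $U=R\setminus C$ and $U'=W\setminus(R\cup C)$. The members of a family that lie outside $C$ are pairwise 1-linked, so this is a split.

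Put $Z_1=Z\cap R$ and $Z_2=Z\setminus R$. A parent of $z\in Z$ lies in $Z$ and is equal or 2-linked to $z$, so both sets are ancestral when $k\ge2$. When $k=3$, the set $R$ contains all of $Z$ or none of it. ∎

## 3 Process Independence in a Stationary Process

A *mechanism* on $\mathcal G$ gives each vertex a measurable rule that reads the history of its parents, with time measured backward from the present. We consider two kinds.

In a *dynamic Bayesian network* (DBN), time is $\mathbb Z$, the variables $X_v^t$ take values in standard Borel spaces, and the rule of $v$ is a probability kernel $\kappa_v$. A *solution* is a stationary process in which, given the history before $t$, the variables $X_v^t$ are independent with laws $\kappa_v$. The DBN has *finite order* if its rules read a bounded number of steps.

In a *graphical event model* (GEM), time is $\mathbb R$ and the rule of $v$ is an intensity $\lambda_v\ge0$. A *solution* is a stationary point process, without simultaneous events, that has these conditional intensities and satisfies $E\lambda_v(0)<\infty$. Having these intensities is equivalent to the following likelihood formula (Jacod 1975). Given the history before $s$, the process on $[s,t)$ has density $\prod_vL_v$ with respect to independent unit Poisson processes, where
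$$L_v=\exp\Big(-\int_s^t(\lambda_v(x)-1)\,dx\Big)\prod_{x\in X_v\cap[s,t)}\lambda_v(x).\tag{1}$$
By the innovation theorem (Brémaud 1981), a subprocess obeys (1) with each intensity replaced by its conditional expectation given the recorded history of that subprocess.

For both kinds, the restriction of a solution to an ancestral set is a solution of the restricted mechanism.

Let $H_S$ be the history of $X_S$ before time 0. The *prediction of $B$ from $S$* is the law of $X_B^0$ given $H_S$ in a DBN, and is $(E[\lambda_v(0)\mid H_S])_{v\in B}$ in a GEM. The statement $PI(A,C,b)$ means that the predictions of $b$ from $A\cup C$ and from $C$ agree almost surely. For any split, the rule of $b$ is a function of $H_{U\cup C}$, and therefore
$$H_U\perp H_{U'}\mid H_C\quad\Longrightarrow\quad PI(A,C,b).\tag{2}$$

### 3.1 Arbitrary stationary processes

A solution is *regular* if its remote past, the intersection over $n$ of the $\sigma$-fields of the history before $-n$, is trivial. Strongly mixing processes are regular, and hence so are finitely dependent ones.

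**Theorem 1 (Stationary Separation).** *Fix a graph and a query.*

*(a) If the query is 3-separated, then $PI(A,C,b)$ holds in every solution of every DBN or GEM on the graph. Otherwise it fails in an ergodic solution of a finite-order DBN.*

*(b) If the query is 2-separated, then $PI(A,C,b)$ holds in every regular solution. Otherwise it fails in a finitely dependent solution of a finite-order DBN.*

*When $b\notin C$, both counterexamples can be chosen with finite state spaces.*

**Lemma 2.** *If $S$ is ancestral, $v\notin S$ and $pa(v)\subseteq S$, then $H_v\perp H_S\mid H_{pa(v)}$.*

*Proof.* Condition on the history of the ancestral set $S\cup\{v\}$ before $-n$. No rule in this set reads $v$. Given also the path of $S$ on $[-n,0)$, the path of $v$ on this interval therefore consists of independent draws from $\kappa_v$, or is Poisson with intensity $\lambda_v$. This law is a function of $H_{pa(v)}$. Let $n\to\infty$. ∎

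**Lemma 3.** *In a regular solution, disjoint ancestral sets $S,S'$ have independent histories.*

*Proof.* Given their joint history before $-n$, the paths of $S$ and $S'$ on $[-n,0)$ are independent, and the law of each depends only on its own history. For bounded $f$, it follows that $E[f(H_{S'})\mid H_S]$ is a function of the history of $S$ before $-n$. This holds for every $n$, so the conditional expectation is constant. ∎

The next lemma supplies all the counterexamples. The idea is that vertices publish the increments of private random sequences. A cycle can sum these increments, and the constant of summation is inherited from the infinite past.

**Lemma 4.** *If a query is not $k$-separated, then $PI(A,C,b)$ fails in an ergodic solution of a finite-order DBN on $\mathcal G$. In addition, we can arrange all of the following that apply.*

- *If $k\le2$, the solution is finitely dependent.*
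- *If $b\notin C$ or $k=1$, the state spaces are finite.*
- *If $k=1$, the mechanism has a unique solution on every ancestral set.*

*Proof.* Take a connecting sequence $p_0,\dots,p_r$ of distinct vertices. Fix a level for each link, together with the vertex or vertices that witness it. Let $m=|V|$ and $N=4m$.

*Sources.* We use a group $\Gamma$, a homomorphism $\sigma:\Gamma\to\Gamma$, a random sequence $\theta$ and a fixed sequence $e$.

- If $b\notin C$, let $\Gamma=\mathbb F_2$, let $\sigma$ be the identity, let $\theta^t=\phi+t \bmod 2$ for a fair bit $\phi$, and let $e^t=1$.
- If $b\in C$, let $\Gamma=\mathbb F_2^{\{0,1,\dots\}}$ and $(\sigma x)(i)=x(i+1)$. Let $\theta^t(i)=\phi(t+i)$ for independent fair bits $\phi(j)$, and let $e^t(i)=\mathbf 1[t+i=-N]$.

Write $(\Delta y)^t=y^t+\sigma y^{t-1}$. In both cases $\Delta e=0$, the sequence $\Delta\theta$ is a nonrandom constant, and $\theta+e$ has the law of $\theta$. Let the variables $\xi_v^t$ be uniform on $\Gamma$, independent of one another and of $\theta$.

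Since the $p_j$ are distinct, we can choose delays $o_v\in\{0,\dots,m\}$ with the following property: $o_w>o_p$ whenever a 1-link of the sequence joins $w$ to $p$ and is witnessed by the family of $w$.

Each variable $X_v^t$ will be a finite tuple of *signals*. At time $t$ a vertex $v\notin C$ emits $\xi_v^{t-o_v}$, and a vertex $v\in C$ emits $(\Delta\xi_v)^{t-o_v}$. Call this the *fresh draw* of $v$. In either case the children of $v$ can compute $\Delta\xi_v$. Let this sequence be forwarded along shortest paths to all other descendants of $v$, one time step per edge. A cyclic vertex can then compute at time $t$ the values $(\Delta\xi_p)^s$, $s\le t-2m$, for each of its ancestors $p$, including itself.

*Link signals.* For each link $p,q$ of the sequence we add the following signals.

1. For a 1-link witnessed by $w$, the vertex $w$ emits $y=\xi_p+\xi_q$. The delay is $o_w$ if $w\in\{p,q\}$ and $m+1$ otherwise. Since $p,q\notin C$, this value is computable from the fresh draw of $w$ and the history of its parents.
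2. For a 2-link witnessed by a cyclic vertex $d$, the vertex $d$ emits $y=\xi_p+\xi_q$ with delay $2m$.
3. For a 3-link, a cyclic descendant of $p$ in $W$ emits $y=\xi_p+\theta$, and a cyclic descendant of $q$ in $W$ emits $y=\xi_q+\theta$, both with delay $2m$.

In cases 2 and 3 we must give a rule for the emitting vertex $d$. Forward $y$ around a cycle through $d$, of length $l$ say. At time $t$, the vertex $d$ reads $y^{t-2m-l}$ from its predecessor on the cycle. It also knows $(\Delta y)^s$ for $s\le t-2m$. It obtains $y^{t-2m}$ by $l$ applications of $y^s=\sigma y^{s-1}+(\Delta y)^s$.

*Output.* Each link signal is emitted in $W$, so it can be forwarded along a shortest path to a chosen vertex of $A\cup C\cup pa(b)$. Let $y_+$ be the sum of the link signals whose destination is in $pa(b)$, and let $y_-$ be the sum of the others. Then $y_++y_-=\xi_{p_0}+\xi_{p_r}$. At time $t$, let $b$ also emit the first bit of
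$$(\xi_{p_0}+y_+)^{t-N}=(\xi_{p_r}+y_-)^{t-N}.\tag{3}$$
The left side is computable from the history of $pa(b)$, because $p_0\notin C$.

*Verification.* All signals before time $t$ are functions of $\theta$ and of the variables $\xi_v^s$ with $s<t-o_v$. Given these, the fresh draws at time $t$ are independent and uniform. Every other signal of $v$ is a fixed function of its fresh draw and of boundedly many past values of its parents. We have therefore constructed a solution of a finite-order DBN on $\mathcal G$.

The solution is a factor of the product of an i.i.d. process and the ergodic process $\theta$, so it is ergodic. Without 3-links it is a function of a finite window of $\xi$, so it is finitely dependent.

By the right side of (3), $H_{A\cup C}$ determines the output at time 0. Now add $e$ to $\theta$ and to every $\xi_v$. This preserves their joint law, fixes every $\Delta\xi_v$ and every link signal, and flips the output at time 0. When $b\in C$, it also fixes all earlier outputs. It therefore fixes $H_C$. Given $H_C$ the output is a fair bit, so $PI(A,C,b)$ fails.

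Finally, if $k=1$, take $\Gamma=\mathbb F_2$, omit all the signals $\Delta\xi_v$, and use $e^t=\mathbf 1[t=-N]$. The same argument applies whether or not $b\in C$. Every signal is now a fixed function of recent fresh draws of ancestors, so the solution on each ancestral set is unique. ∎

*Proof of Theorem 1.* The counterexamples come from Lemma 4. For the positive statements take the split of Lemma 1. The histories $H_{Z_1}$ and $H_{Z_2}$ are independent, trivially in (a) and by Lemma 3 in (b).

The set $W\setminus Z$ contains no cyclic vertex. Form an acyclic graph on $W$ that is complete on $Z_1$, is complete on $Z_2$, and gives each remaining vertex its parents in $\mathcal G$. List $Z_1$ first, then $Z_2$, then the remaining vertices in topological order. By the independence just noted and Lemma 2, each $H_v$ is independent of its predecessors given its parents in this graph.

This ordered Markov property implies conditional independence for every separation in the moral graph, with no assumption of densities (Lauritzen et al. 1990). Every family of the new graph lies in $U\cup C$ or in $U'\cup C$. Hence $H_U\perp H_{U'}\mid H_C$, and (2) applies. ∎

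### 3.2 Unique stationary laws

A solution has *finite information* if every vertex $v$ satisfies
$$I(X_v^0;H_V)<\infty\ \text{ in a DBN},\qquad E[\lambda_v(0)\log^+\lambda_v(0)]<\infty\ \text{ in a GEM},$$
where $I$ denotes mutual information. This is automatic for finite state spaces and for bounded intensities. A mechanism is *determinate* if its restriction to each ancestral set has at most one solution of finite information.

**Theorem 2 (Uniqueness).** *Let a solution have finite information, and let the query be 1-separated. If the mechanism is determinate, then $PI(A,C,b)$ holds. If $b\in C$, determinacy is not needed.*

Theorems 1 and 2, with the case $k=1$ of Lemma 4, give every entry of the table.

The proof glues the two sides of a split together independently given $C$, and shows that the result is again a solution. This requires that neither side keeps learning about the other through $C$.

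Fix a split and put $S=U\cup C$ and $S'=U'\cup C$. Let $C_1$ consist of the vertices of $C$ whose family lies in $S$, and let $C_2=C\setminus C_1$. Then $pa(U\cup C_1)\subseteq S$ and $pa(U'\cup C_2)\subseteq S'$.

**Lemma 5.** *Under finite information, the predictions of $C_1$ from $S'$ and from $C$ agree, as do the predictions of $C_2$ from $S$ and from $C$. In a DBN, also $X_{C_1}^0\perp X_{C_2}^0\mid H_C$.*

*Proof.* Write $D$ for relative entropy. In a DBN, let $\nu_B$ be the product of the marginal laws of $X_v^0$ for $v\in B$, and put
$$J(B\mid T)=E\,D\big(\mathrm{Law}(X_B^0\mid H_T)\,\big\|\,\nu_B\big).$$
In a GEM, put
$$J(B\mid T)=\sum_{v\in B}E\,g\big(E[\lambda_v(0)\mid H_T]\big),\qquad g(x)=x\log x-x+1.$$
Finite information gives $J(B\mid V)<\infty$. By strict convexity, $J(B\mid T)\le J(B\mid T')$ for $T\subseteq T'$, with equality exactly when the two predictions agree. For disjoint $B,B'$ with $pa(B)\subseteq T'$, and for $T\subseteq T'$, we have
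$$J(B\cup B'\mid T')=J(B\mid T')+J(B'\mid T'),\tag{4}$$
$$J(B\cup B'\mid T)\le J(B\mid T)+J(B'\mid T').\tag{5}$$
Both are immediate in a GEM. In a DBN, (4) holds because $X_B^0\perp X_{B'}^0\mid H_{T'}$. For (5), the left side equals $J(B\mid T)+J(B'\mid T)+I(X_B^0;X_{B'}^0\mid H_T)$. By data processing, the last term is at most
$$I(H_{T'};X_{B'}^0\mid H_T)=J(B'\mid T')-J(B'\mid T).$$

Put $F(T)=J(T\mid T)$. Let $\Pi_T$ be the i.i.d. law with marginal $\nu_T$ in a DBN, and the law of independent unit Poisson processes in a GEM. Let $D_n(T)$ be the relative entropy of $X_T$ on $[0,n)$ with respect to $\Pi_T$.

By the chain rule or by (1), and by stationarity, $D_n(T)$ is the sum or integral over $0\le t<n$ of the expression defining $F(T)$, with $H_T$ truncated to $[-t,0)$. These terms are at most $F(T)$ by Jensen's inequality. They tend to $F(T)$ by martingale convergence and Fatou's lemma. Hence $D_n(T)/n\to F(T)$.

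The quantity $D_n(W)+D_n(C)-D_n(S)-D_n(S')$ is the conditional mutual information of the paths of $U$ and $U'$ on $[0,n)$ given that of $C$. It is nonnegative, so
$$F(W)+F(C)\ge F(S)+F(S').$$
Put $\alpha=J(U\cup C_1\mid S)$ and $\alpha'=J(U'\cup C_2\mid S')$. By (4),
$$F(W)=\alpha+\alpha',\qquad F(S)=\alpha+J(C_2\mid S),\qquad F(S')=\alpha'+J(C_1\mid S').$$
Substituting, and then applying (5), gives
$$J(C_1\mid S')+J(C_2\mid S)\le F(C)\le J(C_1\mid C)+J(C_2\mid S).$$
Thus $J(C_1\mid S')=J(C_1\mid C)$, and symmetrically $J(C_2\mid S)=J(C_2\mid C)$. It follows that $F(C)=J(C_1\mid C)+J(C_2\mid C)$, which is the last assertion. ∎

**Lemma 6.** *Let $P$ be a solution of finite information. The mechanism restricted to $W$ has a solution $Q$ of finite information that agrees with $P$ on $S$ and on $S'$, and under which $H_U\perp H_{U'}\mid H_C$.*

*Proof.* Define a law $Q_t$ on histories of $W$ before $t$ as follows. Draw the history of $C$ from $P$. Then draw the histories of $U$ and $U'$ independently from their conditional laws under $P$ given that history. By stationarity, $Q_t$ is a translate of $Q_0$. We show that running the mechanism on $[0,t)$ carries $Q_0$ to $Q_t$, where $t=1$ in a DBN and $t>0$ is arbitrary in a GEM.

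Let $L$ and $L'$ be the products of the likelihood factors of $U\cup C_1$ and of $U'\cup C_2$ on this interval. In a GEM the factors are given by (1). In a DBN they are the densities $d\kappa_v/d\nu_v$. These exist almost surely by finite information, under $Q_0$ as well as $P$, because each family has the same history law under both.

Let $\ell_1,\ell_2$ be the corresponding factors for $C_1,C_2$, formed from their predictions from $C$. By Lemma 5, the paths of $S$, $S'$ and $C$ on $[0,t)$, each given its own history, have the respective densities
$$L\ell_2,\qquad L'\ell_1,\qquad \ell_1\ell_2.$$

Let $M=Q_0\otimes\Pi_W$, with the second factor restricted to $[0,t)$. Under both $M$ and $Q_t$, the histories of $U$ and $U'$ before $t$ are independent given that of $C$. The three displayed functions are the densities of the marginals of $Q_t$ with respect to those of $M$. Hence
$$\frac{dQ_t}{dM}=\frac{(L\ell_2)(L'\ell_1)}{\ell_1\ell_2}=LL'\quad\text{on }\{\ell_1\ell_2>0\},$$
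and the density is zero elsewhere.

For each fixed history, $LL'$ is the likelihood of the mechanism on $W$, so $\int LL'\,d\Pi_W\le1$. Since $Q_t$ has mass one, this integral equals one for $Q_0$-almost every history, and $dQ_t/dM=LL'$ holds $M$-almost everywhere. Thus $Q_t$ extends $Q_0$ according to the mechanism.

The laws $Q_t$ are therefore consistent, and Kolmogorov's extension theorem gives a stationary law $Q$ that follows the mechanism. Each family has the same law under $Q$ as under $P$, so $Q$ is a solution of finite information. ∎

*Proof of Theorem 2.* Take a split from Lemma 1. If the mechanism is determinate, the law $Q$ of Lemma 6 equals the restriction of the given solution to $W$, and (2) applies. If $b\in C$, then $b\in C_1$ and $C\subseteq A\cup C\subseteq S'$, so Lemma 5 gives the statement directly. ∎

**Corollary 1.** *Every 1-separated query gives a true process independence statement in each of the following.*

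*(a) A stationary DBN with finite state spaces and finite order whose Markov chain has a unique stationary distribution.*

*(b) A stationary finite-order DBN of finite information whose Markov chain converges in total variation to the stationary distribution from every initial state.*

*(c) A stationary Hawkes process with $\lambda_v(t)=f_v\big(\sum_p\sum_{s\in X_p,\,s<t}h_{pv}(t-s)\big)$, where $f_v$ is bounded and $c_v$-Lipschitz and the matrix $(c_v\|h_{pv}\|_1)$ has spectral radius less than one.*

*Proof.* In (a) and (b), the time-averaged law of the chain has the same limit from every initial state. Start an ancestral set in any one of its stationary laws, and start the other vertices arbitrarily. The marginal on that set never changes, so it equals the marginal of the limit. The mechanism is thus determinate.

In (c), the stated condition gives a unique stationary law of finite mean intensity (Brémaud and Massoulié 1996). The condition passes to principal submatrices, and hence to ancestral sets. ∎

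## 4 Statistical Processes with Infinite Information

Meek's Causal Analysis (CA) algorithm deletes an edge $a\to b$ only if it finds an observed set $C$ satisfying $PI(a,C,b)$. In both constructions below there is a single latent vertex, and it has only one observed child. The algorithm nevertheless retains a false edge.

### 4.1 Dynamic Bayesian networks

**Proposition 1.** *There is a determinate second-order DBN with a finitely dependent solution in which $PI(A,C,b)$ fails for a 1-separated query with $b\in C$. From every initial state, its chain reaches the stationary distribution exactly after finitely many steps.*

*Proof.* Let $\Gamma=\mathbb F_2^{\{0,1,\dots\}}$, with $\sigma$ and $\Delta$ as in Lemma 4. The vertices are $a,b,c,u$. Write $X_c^t=(f^t,\rho^t)$, where $\rho^t$ is a fresh uniform element of $\Gamma$. The other rules are
$$X_b^t=X_u^{t-1}(0),\qquad f^t=X_b^{t-1}+X_a^{t-2}(0),$$
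$$X_v^t=\rho^{t-1}+(1-f^{t-1})\,\sigma X_v^{t-1}\qquad(v=a,u).$$
The graph is strongly connected. No family contains both $a$ and $u$, so $(a,\{b,c\},b)$ is 1-separated.

Let $d^t=X_a^t+X_u^t$. After the initial steps, $f^t=d^{t-2}(0)$. At each step $d$ is shifted, unless $f=1$, in which case it is reset to zero. A nonzero coordinate of $d$ eventually reaches the front and causes a reset. So $d$ and $f$ vanish after a finite time that depends only on the initial state.

From then on, $\xi^t=X_a^t=X_u^t$ is an i.i.d. uniform sequence, with $\rho^{t-1}=(\Delta\xi)^t$ and $X_b^t=\xi^{t-1}(0)$. These formulas define a finitely dependent solution. It is the only solution, since it is reached from every initial state.

In this solution $X_b^0=X_a^{-1}(0)$. Adding $e^t(i)=\mathbf 1[t+i=-1]$ to $\xi$ preserves its law, flips $X_b^0$, and fixes $H_{\{b,c\}}$. Thus $PI(a,C,b)$ fails for every $C\subseteq\{b,c\}$. ∎

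If $u$ is latent, the CA algorithm retains $a\to b$, although every directed path from $a$ to $b$ passes through the observed vertex $c$. In a run from a fixed state, any reset that synchronizes $a$ and $u$ is recorded by $c$. In the stationary process that record has receded into the infinite past.

### 4.2 Graphical event models

By Theorem 2, a finite $\lambda\log\lambda$ moment makes 1-separation sound in every stationary GEM for queries with $b\in C$. No moment of smaller order does so.

**Theorem 3 (Sharp Moment Condition).** *Let $\psi:[0,\infty)\to[0,\infty)$ be measurable, with $\psi(x)/(x\log x)\to0$ as $x\to\infty$. On the graph with edges $a\to a$, $u\to u$ and $u\to b$, there is a GEM solution with $E\psi(\lambda_v(0))<\infty$ for all $v$ in which both $PI(a,\emptyset,b)$ and $PI(a,\{b\},b)$ fail.*

*Proof.* We construct a random environment whose entire future can be read from the history of either $a$ or $u$.

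*The environment.* Choose integers $1=n_0<n_1<\cdots$, each dividing the next, with $n_1\ge8$. For $k\ge1$ put $w_k=2^{-4n_k}$ and $h_k=k/w_k$. We require $\psi(x)\le k^{-3}x\log x$ for $x\ge h_k$, and further growth conditions below.

Take a stationary system of nested grids on $\mathbb R$. The level-$k$ grid has spacing $n_k$ and a uniform offset, and is contained in the level-$(k-1)$ grid. Give the unit cells independent fair bits, and let $\beta(t)$ be the bit of the cell containing $t$.

For a level-$k$ grid point $s$, with $k\ge1$, let $j<2^{3n_k}$ be the integer whose binary digits are the bits in $[s,s+3n_k)$. Place two *spikes*, which are intervals of width $w_k$, starting at $s$ and at $s+1+4jw_k$. Both lie in $[s,s+2)$. Let $\Lambda_k$ equal $h_k$ on the level-$k$ spikes and zero elsewhere, and put $\Lambda=\sum_k\Lambda_k$.

Given this environment, let $a$, $u$ and $b$ be independent Poisson processes with intensities $\Lambda$, $\Lambda$ and $1+\beta$.

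*Moments.* We have $E\Lambda(0)=\sum_k2k/n_k<\infty$. Time 0 lies in a level-$k$ spike with probability $2w_k/n_k$, so almost surely it lies in finitely many spikes. If the highest has level $k$, then $h_k\le\Lambda(0)\le2h_k$. Since $\log(2h_k)\le4n_k$,
$$E\psi(\Lambda(0))\le\psi(0)+\sum_k\frac{2w_k}{n_k}\cdot\frac{2h_k\log(2h_k)}{k^3}\le\psi(0)+\sum_k\frac{16}{k^2}<\infty.$$

*Decoding.* View $a$ as a superposition of Poisson processes with intensities $\Lambda_k$. For $k\ge2$, let $I_k=[-2n_k,0)$ and let $s$ be its first level-$k$ grid point. Consider four bad events.

1. A spike of the preceding level-$k$ grid point meets $I_k$. This has probability at most $2/n_k$.
2. A spike of higher level meets $I_k$. This has probability at most $\sum_{i>k}(2n_k+2)/n_i$.
3. One of the two level-$k$ spikes of $s$ receives fewer than two level-$k$ events. This has probability at most $2(1+k)e^{-k}$.
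4. A lower-level event in $I_k$ lies within $w_k$ of another such event or of a level-$k$ spike. The lower levels have total intensity at most $2h_{k-1}$, so a first moment bound gives probability $O(n_kh_{k-1}^2w_k)$.

If $n_k$ grows fast enough, these bounds are summable. Almost surely, no bad event occurs for all large $k$.

For such $k$, call an event of $a$ in $I_k$ *paired* if another event of $a$ in $I_k$ lies within $w_k$ of it. The first paired event $x$ lies in the first spike of $s$. The first paired event $x'$ after $x+1/2$ lies in the second. Hence
$$|x-s|<w_k,\qquad |x'-x-1-4jw_k|<w_k.$$
So $H_a$ determines $j$ exactly and $s$ to within $w_k$. The cells coded by $j$ cover $[-n_k,n_k)$, and $s$ belongs to every lower grid. Letting $k\to\infty$ recovers all grids and all bits. The environment is therefore almost surely a measurable function of $H_a$, and likewise of $H_u$.

*The mechanism.* Let the rules of $a$ and $u$ decode the current value of $\Lambda$ from their own histories, and let the rule of $b$ decode the current value of $1+\beta$ from the history of $u$. Set a rule to zero where decoding fails or gives an infinite value. Given the joint history at any time, the environment is known and the future is Poisson with these intensities. The process is thus a solution on the stated graph.

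The prediction of $b$ from any set containing $a$ is $1+\beta(0)\in\{1,2\}$. Changing the current bit alters the intensity of $b$ between two positive values on a bounded interval, and so gives an equivalent law for $H_b$. The prediction of $b$ from $\{b\}$ therefore lies strictly between 1 and 2, as does its prediction from $\emptyset$. ∎

If $u$ is latent, the CA algorithm retains $a\to b$, although $a$ and $b$ lie in different connected components.

## 5 Discussion

For processes with a starting time, Didelez (2008) proved the soundness of $\delta$-separation. Mogensen, Malinsky and Hansen (2018) and Mogensen and Hansen (2020) extended it to $\mu$-separation. Hochsprung, Runge and Gerhardus (2024) give a global Markov property in the unrolled graph for solutions of stochastic difference equations.

The closest work on conditioning on an infinite past is that of Eichler (2012). He treats statements that condition on the history of the target, and he allows contemporaneous dependence, which we do not. His global Markov property assumes a separability condition, which he derives from positivity and conditional mixing. He notes that no conditions ensuring conditional mixing were known for nonlinear autoregressions. Theorem 1 determines what holds when such an assumption is dropped or replaced by ordinary mixing. Theorem 2 and Corollary 1 give checkable conditions that also cover statements omitting the history of the target.

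Several ingredients come from elsewhere. A hidden phase that observations never resolve, as in Example 1, is familiar from filtering theory (Kaijser 1975; van Handel 2012). The law in Lemma 6 is a one-sided version of the relatively independent joining of ergodic theory (Glasner 2003). Lemma 5 is an entropy rate argument in the manner of Pinsker's formula, using for event models the entropy rate studied by Papangelou (1978). It expresses the principle that public discussion cannot create a shared secret (Maurer 1993). We claim no novelty for the discrete-time form of that lemma, or for the resulting case $b\in C$ of Theorem 2 for DBNs. Finally, Theorem 2 has a static analogue: discrete cyclic structural models satisfy d-separation when they are uniquely solvable on ancestral sets (Forré and Mooij 2017).

We leave three questions open.

- Are 2- and 3-separation also necessary within the class of GEMs? Lemma 4 relays signals without error, which an event type without a self-edge cannot do in the same way.
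- What is the exact criterion when the stationary law is unique on ancestral sets but has infinite information? Proposition 1 shows that it is not 1-separation.
- Which graphs are equivalent under 2- or 3-separation when some vertices are latent?
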